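# Rare Errors in Distributed Stochastic Optimization via Self-Repellent Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Doshi and Eun showed that if a token algorithm is driven by a self-repellent random walk (SRRW) with fading memory, the asymptotic covariance of its iterates falls as $1/\alpha^2$ in the repellence $\alpha$. We ask whether large errors are suppressed at the same rate. We prove a sample-path large deviation principle for the algorithm, for every ergodic reversible base chain and with no stability assumption on the walk. For strongly convex local losses, the logarithm of the probability of an error larger than $\varepsilon$ has order $-\beta_n^{-1}\alpha^2\varepsilon^2/(1+\alpha\varepsilon)$, where $\beta_n$ is the step size. The quadratic gain therefore ends at errors of size $1/\alpha$. For non-convex losses, this crossover changes which minima are hardest to leave: as $\alpha$ grows, the escape exponent of a noise-dominated well is set by its width instead of its depth. The rate function solves a periodic control problem. We solve it explicitly on the complete graph, and show that on a three-node path an oscillating walker is strictly cheaper than any steady one.

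## 1 Introduction

Consider $N$ agents on a graph who wish to minimize
$$f(\theta)=\sum_{i=1}^N\mu_iF(\theta,i),\qquad \theta\in\mathbb R^D,$$
where only agent $i$ can evaluate $F(\cdot,i)$. In a token algorithm, a walker $\{X_n\}$ carries the iterate along the edges, and each visited agent applies an update $H(\theta,i)$ such as $-\nabla F(\theta,i)$. The goal is a root $\theta^*$ of $h(\theta)=\sum_i\mu_iH(\theta,i)$. The walker is the only source of randomness, so its design determines both the typical error and the chance of a large one.

**The SA-SRRW Algorithm.** Given a base chain $P$ that is reversible with respect to $\mu$, Doshi et al. (2023) defined the SRRW kernel
$$K_{ij}[x]=\frac{P_{ij}(x_j/\mu_j)^{-\alpha}}{\sum_kP_{ik}(x_k/\mu_k)^{-\alpha}},\qquad \alpha\ge0. \tag{1}$$
Hu et al. (2024) used it to drive stochastic approximation (SA):
$$X_{n+1}\sim K_{X_n,\cdot}[x_n],\qquad x_{n+1}=x_n+\gamma_{n+1}(\delta_{X_{n+1}}-x_n),\qquad \theta_{n+1}=\theta_n+\beta_{n+1}H(\theta_n,X_{n+1}). \tag{2}$$
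They recommend $\beta_n=o(\gamma_n)$, their case (i), in which the walker forgets faster than the iterate moves. In their central limit theorem (CLT) for $(\theta_n-\theta^*)/\sqrt{\beta_n}$, the eigenmode of $P$ with eigenvalue $\lambda_i$ contributes noise of variance
$$\sigma_i^2(\alpha)=\frac{1}{(1+\alpha(1+\lambda_i))^2}\cdot\frac{1+\lambda_i}{1-\lambda_i}. \tag{3}$$
This is $O(1/\alpha^2)$, whereas the covariance of $x_n$ is only $O(1/\alpha)$.

**Typical Errors and Rare Errors.** Formula (3) suggests that SA-SRRW behaves like ordinary SA with its noise divided by $\alpha$. An error of fixed size $\varepsilon$ would then have probability about $\exp(-c\alpha^2\varepsilon^2/\beta_n)$, and deep minima would remain the hardest to leave. A CLT cannot test these predictions, because it only sees errors of order $\sqrt{\beta_n}$. We show that both fail for large $\alpha$, and we determine what replaces them.

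**Earlier Work and Analysis Approach.** Later work on self-repellence moves the feedback into the target (Hu et al., 2025) or extends it to general state spaces (Hu et al., 2026). Ding and Anantharam (2026) obtain exponential moment bounds for a different walk, which is repelled by undiscounted edge counts. To our knowledge, no tail exponent is known for (2).

The closest large deviation principles (LDPs) cover SA with state-dependent noise and a single step size (Dupuis, 1988; Hult et al., 2025), and the unweighted empirical measure of a class of self-interacting chains (Budhiraja et al., 2025). Algorithm (2) has three separated time scales, $1\ll1/\gamma_n\ll1/\beta_n$, and its kernel degenerates on the boundary of the simplex. A rare error in $\theta_n$ takes many memory lengths to build, so one must optimize over the long-run motion of $x_n$. Similar control problems arise for multiscale diffusions (Freidlin and Sowers, 1999; Dupuis and Spiliopoulos, 2012).

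Our escape analysis follows the method of Freidlin and Wentzell (2012), which Azizian et al. (2024) applied to SGD with independent samples. The quantity we estimate is the complement of the lock-in probability of Borkar (2002).

**Our Contributions.**

1. We prove a sample-path LDP for the token at speed $1/\beta_n$, uniformly over its past (Theorem 3.1).
2. We determine the order of the rate function near $\mu$, uniformly in $\alpha\ge1$. It agrees with (3) to second order, but is linear beyond distance $1/\alpha$ (Theorem 3.2). This gives matching upper and lower tail bounds of Bernstein form for $\theta_n$ (Theorem 3.3).
3. We identify the exponent of the probability of ever leaving a noise-dominated well. Its order passes from $\alpha^2\times$ depth to $\alpha\times$ width (Theorem 3.4), with an exact constant for shallow wells (Corollary 3.5).
4. We show that holding $x_n$ steady, as averaging would suggest, gives the correct exponent on the complete graph and a wrong one on a three-node path (Section 4).

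## 2 Preliminaries and Model Setup

### 2.1 Basic Notations and Definitions

Let $\Sigma$ be the probability simplex on $N\ge2$ nodes. Write $\mathcal N(i)=\{j:P_{ij}>0\}$, and let $P_{\min}$ and $\mu_{\min}$ be the least positive entries of $P$ and $\mu$. Quotients of vectors and inequalities between them are coordinatewise. We use $\langle u,v\rangle_\mu=\sum_i\mu_iu_iv_i$, its norm $\|\cdot\|_\mu$, and
$$d(\nu)=\|\nu/\mu-\mathbf 1\|_\mu,\qquad \psi(s)=\frac{s^2}{1+s}.$$
The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(ks)/\psi(s)$ lies between $k$ and $k^2$. The non-trivial right eigenpairs of $P$ are $(\lambda_i,v_i)$, $i<N$, with the $v_i$ orthonormal for $\langle\cdot,\cdot\rangle_\mu$.

**Cost of an occupation measure.** A *flow* for $\nu\in\Sigma$ is a probability distribution $Q$ on $\{(i,j):P_{ij}>0\}$ with both marginals equal to $\nu$. The set $\mathcal A$ of measures that have a flow is compact and convex. For a kernel $K$ with the same support as $P$, the Donsker–Varadhan rate is the convex function
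$$I_K(\nu)=\min_Q\sum_{i,j}Q_{ij}\log\frac{Q_{ij}}{\nu_iK_{ij}},$$
with $I_K=\infty$ off $\mathcal A$. The Gibbs variational inequality and Pinsker's inequality give, for every $\phi\in\mathbb R^N$,
$$I_K(\nu)\ge\sum_i\nu_i\Big(\phi_i-\log\sum_jK_{ij}e^{\phi_j}\Big),\qquad I_K(\nu)\ge\tfrac12\|\nu-K^T\nu\|_1^2. \tag{4}$$

For $x\in\mathrm{Int}(\Sigma)$ and $r=x/\mu$, put $\Psi_i(x)=\log\sum_jP_{ij}(r_i/r_j)^\alpha$. Then
$$\log(P_{ij}/K_{ij}[x])=\Psi_i(x)+\alpha(\log r_j-\log r_i). \tag{5}$$
The last term sums to zero against a flow. The cost per step of following $\nu$ while the memory is $x$ is therefore
$$\ell_\alpha(x,\nu):=I_{K[x]}(\nu)=I_P(\nu)+\nu^T\Psi(x).$$
For $\nu\in\mathcal A$ we also set $\ell_\infty(x,\nu)=\sum_i\nu_i\max_{j\in\mathcal N(i)}\log(r_i/r_j)$. On $\mathcal A$ we have $0\le I_P\le\log(1/P_{\min})$, and comparing each sum in $\Psi_i$ with its largest ratio gives
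$$|\ell_\alpha-\alpha\ell_\infty|\le\log(1/P_{\min}). \tag{6}$$

**Definition 2.1.** A *cycle* is a measurable periodic function $\nu:\mathbb R\to\mathcal A$ such that the periodic solution of $\dot x=\nu-x$ lies in $\mathrm{Int}(\Sigma)$. A bar denotes the average over a period. Thus $\bar x=\bar\nu$, and $\bar\ell_\alpha$ is the average of $\ell_\alpha(x(t),\nu(t))$. For $\alpha\in[0,\infty]$, let $L_\alpha:\Sigma\to[0,\infty]$ be the largest convex lower semicontinuous function satisfying
$$L_\alpha(\bar\nu)\le\bar\ell_\alpha\quad\text{for every cycle.}$$

We have $L_\alpha(\mu)=0$, and $L_0=I_P$ by convexity. The function $L_\infty$ depends only on $\mu$ and the support of $P$.

**Controls.** Let $\mathcal U_T$ be the set of measurable maps $\nu:[0,T]\to\Sigma$, with distance $\sup_t\|\int_0^t(\nu-\nu')\|$. This space is compact, and its topology is that of weak convergence. To a control $\nu$ we attach a trajectory and a cost:
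$$\dot\theta(t)=\sum_i\nu_i(t)H(\theta(t),i),\qquad J_T(\nu)=\int_0^TL_\alpha(\nu(t))\,dt. \tag{7}$$

### 2.2 Key Assumptions and Discussions

Fix $(\theta_0,x_0,X_0)$ with $x_0\in\mathrm{Int}(\Sigma)$, and let $\mathcal F_n=\sigma(X_0,\dots,X_n)$. We always assume:

- **(A1)** $P$ is irreducible, aperiodic and reversible with respect to $\mu$. Each $H(\cdot,i)$ is Lipschitz.
- **(A2)** $\gamma_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$, with $1/2<a<b<1$.

Each result on $\theta_n$ uses one further assumption at a root $\theta^*$ of $h$.

- **(A3)** For some $\kappa>0$ and all $\theta,\theta',i$,
$$(\theta-\theta')^T(H(\theta,i)-H(\theta',i))\le-\kappa\|\theta-\theta'\|^2.$$
Moreover, $H(\theta^*,i)\ne0$ for some $i$.
- **(A4)** Let $O$ be the open ball of radius $R$ about $\theta^*$. On its closure, the covariance $\Gamma(\theta)$ of $H(\theta,i)$ under $i\sim\mu$ has eigenvalues in $[\sigma_-^2,\sigma_+^2]$, with $\sigma_->0$. The slopes
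$$s_-(\rho)=\min_{\|e\|=1}\big(-e^Th(\theta^*+\rho e)\big),\qquad s_+(\rho)=\max_{\|e\|=1}\|h(\theta^*+\rho e)\|$$
satisfy $s_-(\rho)>0$ and $s_+(\rho)<\varepsilon_P\sigma_-/2$ for $0<\rho\le R$. Here $\varepsilon_P$ is the constant in Theorem 3.2.

**Discussions on Assumptions.** Assumption (A2) is case (i) of Hu et al. (2024) without the endpoint $b=1$. Assumption (A3) covers strongly convex local losses with no common minimizer, such as their regularized logistic losses. Assumption (A4) describes a well in which the noise dominates the mean update, and requires no convexity. We do not assume that $x_n$ stays in a compact subset of $\mathrm{Int}(\Sigma)$. An almost sure assumption of that kind would not control exponentially rare events.

## 3 Large Deviation Analysis of the SA-SRRW Algorithm

We first treat the token, then study its rate function, and finally transfer the results to the iterates.

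**LDP for the Token.** Let $\nu_n(t)=\delta_{X_{n+\lceil t/\beta_n\rceil}}$ be the path of the token after time $n$, on the clock of the iterate.

**Theorem 3.1.** *Let $0\le\alpha<\infty$ and $T>0$. For every closed $\mathcal C$ and open $\mathcal G$ in $\mathcal U_T$,*
$$\limsup_n\beta_n\log\max\mathbb P(\nu_n\in\mathcal C\mid\mathcal F_n)\le-\inf_{\mathcal C}J_T,$$
$$\liminf_n\beta_n\log\min\mathbb P(\nu_n\in\mathcal G\mid\mathcal F_n)\ge-\inf_{\mathcal G}J_T.$$
*The maximum and minimum range over all histories of positive probability.*

The proof is in Appendix A. The rate does not depend on the memory exponent $a$. Its dependence on $\alpha$ is the subject of the next theorem, proved in Appendix B.

**Theorem 3.2.** *(a) For fixed $\alpha>0$, as $\nu\to\mu$,*
$$L_\alpha(\nu)=\frac12\sum_{i<N}\frac{(v_i^T\nu)^2}{\sigma_i^2(\alpha)}+O(d(\nu)^3).$$

*(b) There are $c,C,\varepsilon_P>0$, depending only on $P$, such that for all $\alpha\ge1$,*
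$$c\,\psi(\alpha d(\nu))\le L_\alpha(\nu)\le C\,\psi(\alpha d(\nu)).$$
*The lower bound holds on all of $\Sigma$, and the upper bound holds when $d(\nu)\le\varepsilon_P$. The function $L_0$ satisfies the bounds stated for $\alpha=1$.*

*(c) For all $\alpha>0$,*
$$\alpha L_\infty-\log(1/P_{\min})\le L_\alpha\le\alpha L_\infty+\log(1/P_{\min}).$$

Part (a) recovers the variances (3), and part (b) locates the end of the quadratic regime. A sustained bias of size $d$ shifts the log-odds between neighbors by about $\alpha d$. Overriding the shift costs $(\alpha d)^2$ per step when it is small, but only $\alpha d$ when it is large. The difficulty lies in the lower bound, since a walker may time its visits so that it seldom faces unfavorable odds. Section 4 shows that timing does help. By part (b), it gains at most a constant factor near $\mu$.

Parts (b) and (c) also show that $L_\infty(\nu)\asymp d(\nu)$ near $\mu$, so the limiting rate function has a corner there. To leading order in $\alpha$, the base chain enters only through $\mu$ and its support.

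**Tails of the Iterates.** Under (A3), each control $\nu$ on $(-\infty,0]$ has a unique bounded trajectory (7). Write $\Theta(\nu)$ for its value at time $0$.

**Theorem 3.3.** *Under (A3), $\theta_n$ satisfies an LDP with speed $1/\beta_n$ and rate function*
$$V_\alpha(\theta)=\inf\Big\{\int_{-\infty}^0L_\alpha(\nu(t))\,dt:\ \Theta(\nu)=\theta\Big\}.$$
*There are $c,C,\varepsilon_0>0$, depending only on $P$ and $H$, such that for every $\alpha\ge1$, every $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $n$,*
$$\exp\Big(-\frac{C}{\beta_n}\cdot\frac{\alpha^2\varepsilon^2}{1+\alpha\varepsilon}\Big)\le\mathbb P(\|\theta_n-\theta^*\|>\varepsilon)\le\exp\Big(-\frac{c}{\beta_n}\cdot\frac{\alpha^2\varepsilon^2}{1+\alpha\varepsilon}\Big).$$

For a given tolerance $\varepsilon$, the exponent grows quadratically in $\alpha$ until $\alpha\approx1/\varepsilon$, and linearly afterwards. The proof is in Appendix C.

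**Escape from a Local Minimum.** Under (A4), define the barrier $B_\alpha$ as the infimum of $J_T(\nu)$ over all $T$ and all controls that steer (7) from $\theta^*$ to $\partial O$. Put
$$\Phi_\alpha(s,\sigma)=\int_0^R\frac{\alpha^2s(\rho)}{\sigma\,(\sigma+\alpha s(\rho))}\,d\rho.$$

**Theorem 3.4.** *Assume (A4) and let $\alpha\ge1$. On the event $\{\theta_n\to\theta^*\}$,*
$$\lim_n\beta_n\log\mathbb P(\theta_k\notin O\text{ for some }k\ge n\mid\mathcal F_n)=-B_\alpha.$$
*Moreover, with $c,C>0$ depending only on $P$,*
$$c\,\Phi_\alpha(s_-,\sigma_+)\le B_\alpha\le C\,\Phi_\alpha(s_+,\sigma_-).$$
*The same statements hold for the base chain $\alpha=0$, with $\Phi_1$ in the bounds.*

To interpret this, take SGD in a radially symmetric well with $\sigma_\pm=\sigma$. Then $s_\pm=s$ is the radial slope of $f$, and $\int_0^Rs$ is the depth. The theorem gives
$$B_\alpha\asymp\frac{\alpha^2}{\sigma^2}\int_0^R\min\{s(\rho),\sigma/\alpha\}\,d\rho.$$
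Rare events thus see a landscape whose slopes are clipped at $\sigma/\alpha$. The base chain has $B_0\asymp\text{depth}/\sigma^2$, while $B_\alpha\asymp\alpha R/\sigma$ for large $\alpha$. If one well is much deeper and another is much wider, strong repellence reverses the order of their barriers.

For shallow wells the width law has an exact constant.

**Corollary 3.5.** *Let $H(\theta,i)=\eta g(\theta)+\xi_i$, where the $\xi_i$ span $\mathbb R^D$ and $\sum_i\mu_i\xi_i=0$. Suppose $g$ is Lipschitz and $(\theta-\theta^*)^Tg(\theta)<0$ for $0<\|\theta-\theta^*\|\le R$. Then*
$$\lim_{\eta\downarrow0}\ \limsup_{\alpha\to\infty}\Big|\frac{B_\alpha}{\alpha}-\frac R{v_*}\Big|=0,\qquad v_*=\sup_{\nu\ne\mu}\frac{\|\sum_i\nu_i\xi_i\|}{L_\infty(\nu)}\in(0,\infty).$$
*If all entries of $P$ are positive, then $v_*=\max_i\|\xi_i\|$.*

The limit does not depend on $g$. On the complete graph, $k_n=R/(\beta_nv_*)$ is the least number of noise steps that cover the radius, and the escape probability is $e^{-\alpha k_n}$ to leading exponential order.

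Escape laws governed by width are known for heavy-tailed gradient noise, where exit times are polynomial (Nguyen et al., 2019; Wang et al., 2022). Here the noise is bounded, the scale is exponential, and the effect comes from the order of the visits. Theorem 3.4 and Corollary 3.5 are proved in Appendix D.

## 4 Examples

Averaging suggests that the memory $x_n$ should sit at $\nu$ whenever the token sustains the occupation $\nu$. This would give the rate $L_\alpha^{\rm st}$, defined as in Definition 2.1 using constant cycles only. The two results below are proved in Appendix E.

**Proposition 4.1 (Complete graph).** *If $P_{ij}=\mu_j$ and $\alpha>0$, then*
$$L_\alpha(\nu)=L^{\rm st}_\alpha(\nu)=(1+\alpha)\,\mathrm{KL}(\nu\|\mu)+\log\sum_j\mu_j(\mu_j/\nu_j)^\alpha.$$
*Consequently, $L_\infty(\nu)=\mathrm{KL}(\nu\|\mu)-\log\min_j(\nu_j/\mu_j)$.*

**Proposition 4.2 (Three-node path).** *Let $\mu$ be uniform and*
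$$P=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.$$
*Arbitrarily close to $\mu$ there are $\nu$ such that $0<L_\alpha(\nu)\le\frac23L^{\rm st}_\alpha(\nu)<\infty$ for all large $\alpha$.*

In the second example, the token does better by repeatedly building an excess of visits at one end and letting it drain. Thus time-dependent cycles are needed in Definition 2.1, even though $P$ is reversible. Bodineau and Derrida (2005) found a similar advantage of time-dependent profiles for current fluctuations in particle systems.

## 5 Conclusion

The $1/\alpha^2$ gain of SA-SRRW extends to errors of size $1/\alpha$ and no further. Beyond that scale the cost of an error is linear in $\alpha$, and the stability of a noise-dominated minimum depends on its width. Replacing a Markov token by an SRRW preserves the objective, but it can change which minima are hardest to leave.

All our results take $n\to\infty$ before $\alpha\to\infty$. The lower constant in Theorem 3.2(b) comes from a compactness argument, and its dependence on the graph remains open.

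## Appendix A: Proof of Theorem 3.1

We estimate blocks of a few memory lengths by comparison with the base chain, and then concatenate them. Constants in this appendix may depend on $\alpha$. Let
$$\Lambda(p)=\sup_{\text{cycles}}\,(p^T\bar\nu-\bar\ell_\alpha),\qquad p\in\mathbb R^N,$$
so that $L_\alpha$ is the convex conjugate of $\Lambda$.

### A.1 Estimates on One Block

For $S\ge1$, the block at time $n$ consists of the next $m=\lceil S/\gamma_n\rceil$ steps. Its path is $u_n(t)=\delta_{X_{n+\lceil t/\gamma_n\rceil}}\in\mathcal U_S$. Define
$$x^{z,u}(t)=e^{-t}z+\int_0^te^{s-t}u(s)\,ds.$$
Integration by parts shows that $u\mapsto x^{z,u}$ is 2-Lipschitz into the supremum norm. Since $a<1$, we have $\gamma_k/\gamma_n\to1$ on the block. Three facts follow, uniformly over histories and paths.

- **(F1)** On the block, $x_k=x^{x_n,u_n}((k-n)\gamma_n)+o(1)$.
- **(F2)** For large $n$, a visit to $j$ contributes at least $\gamma_n/4$ to the $j$th coordinate of $x_k$ throughout the next $1/\gamma_n$ steps.
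- **(F3)** Suppose $y_k$ stays in a compact subset of $\mathrm{Int}(\Sigma)$ and $\|y_{k+1}-y_k\|\le2\gamma_n$. Telescoping the last term of (5) gives
$$\sum_{k=n}^{n+m-1}\log\frac{K_{X_kX_{k+1}}[y_k]}{P_{X_kX_{k+1}}}=-\sum_{k=n+1}^{n+m}\Psi_{X_k}(y_k)+O(1).$$

**Lemma A.1.** *For every $p$ and $\eta>0$ there is $S$ such that, for all large $n$ and all histories,*
$$\mathbb E\Big[\exp\sum_{k=n+1}^{n+m}p_{X_k}\,\Big|\,\mathcal F_n\Big]\le e^{m(\Lambda(p)+\eta)}.$$

*Proof.* For $\varepsilon\in(0,1/4)$, write $x^\varepsilon=(1-\varepsilon)x+\varepsilon\mu$ and $r^\varepsilon=x^\varepsilon/\mu$. Below, $C$ is independent of $\varepsilon$ and $S$, and $C_\varepsilon$ is independent of $S$.

We first remove the boundary singularity. Recall that $K_{ij}[x]=P_{ij}/\sum_kP_{ik}(r_j/r_k)^\alpha$. For $j\in\mathcal N(i)$, the number $\max_{k\in\mathcal N(i)}r_j/r_k$ is at least 1, so it does not increase when $r$ is replaced by $r^\varepsilon$. Hence
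$$K_{ij}[x]\le K_{ij}[x^\varepsilon]/P_{\min}.$$
If $x_j\ge\sqrt\varepsilon$, then $r^\varepsilon_j/r^\varepsilon_k\le(1+2\sqrt\varepsilon)r_j/r_k$ for all $k$, and so
$$K_{ij}[x]\le(1+2\sqrt\varepsilon)^\alpha K_{ij}[x^\varepsilon].$$

Cut the block into at most $S+2$ stretches of at most $1/\gamma_n$ steps. By (F2), in each stretch at most $1+4\sqrt\varepsilon/\gamma_n$ steps enter a given $j$ while $x_j<\sqrt\varepsilon$. For large $n$, every path therefore has conditional probability at most
$$e^{C\sqrt\varepsilon m}\prod_kK_{X_kX_{k+1}}[x_k^\varepsilon].$$

The map $\Psi$ is Lipschitz on $\{x\ge\varepsilon\mu\}$, and $x^{x_n,u}-x^{\mu,u}=e^{-t}(x_n-\mu)$. By (F1) and (F3), the expectation in the lemma is at most
$$e^{C\sqrt\varepsilon m+(C_\varepsilon+o(1))/\gamma_n}\;\mathbb E^P_{X_n}e^{G(u_n)/\gamma_n},\qquad G(u)=\int_0^S\big(p-\Psi((x^{\mu,u})^\varepsilon)\big)^Tu\,dt.$$
Here $\mathbb E^P$ refers to the base chain. The functional $G$ is continuous, so Theorem F.1 gives
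$$\gamma_n\log\mathbb E^P_{X_n}e^{G(u_n)/\gamma_n}\to\sup_u\Big[G(u)-\int_0^SI_P(u)\Big].$$

If $\int I_P(u)<\infty$, the periodic extension of $u^\varepsilon$ is a cycle. Its state $y$ satisfies $y\ge\varepsilon\mu$ and $\|y-(x^{\mu,u})^\varepsilon\|\le2e^{-t}$. Also, $I_P(u^\varepsilon)\le I_P(u)$ and $\|\Psi(y)\|\le C\log(1/\varepsilon)$. Thus
$$\begin{aligned}G(u)-\int_0^SI_P(u)&\le\int_0^S\big(p^Tu^\varepsilon-\ell_\alpha(y,u^\varepsilon)\big)dt+CS\sqrt\varepsilon+C_\varepsilon\\&\le S\Lambda(p)+CS\sqrt\varepsilon+C_\varepsilon.\end{aligned}$$
Choose $\varepsilon$ small and then $S$ large. ∎

**Lemma A.2.** *Let $u$ be a cycle whose state satisfies $y\ge2\omega>0$, and let $\eta>0$. There is $S$ such that, for large $n$ and all histories with $x_n\ge\omega$,*
$$\mathbb P\Big(\Big\|\frac1m\sum_{k=n+1}^{n+m}\delta_{X_k}-\bar u\Big\|\le\eta,\ x_{n+m}\ge\omega\ \Big|\ \mathcal F_n\Big)\ge e^{-m(\bar\ell_\alpha+\eta)}.$$

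*Proof.* Let $S$ be a large multiple of the period. We have
$$x^{x_n,u}(t)=y(t)+e^{-t}(x_n-y(0))\ge\max\{\omega e^{-t},\,2\omega-e^{-t}\}\ge\omega^2.$$
Let $E$ be the event that $u_n$ lies in the open ball of radius $\zeta$ about $u$, with $\zeta$ small depending on $S$ and $\omega$. By (F1), for large $n$ this event implies the one in the lemma. It also implies $x_k\ge\omega^2/2$ throughout the block.

The map $\Psi$ is Lipschitz on that set. Hence, on $E$,
$$\gamma_n\sum_k\Psi_{X_k}(x_k)\le\int_0^S\Psi(y)^Tu\,dt+C_\omega,$$
where $C_\omega$ is independent of $S$ once $\zeta$ is small enough. By Theorem F.1, the base chain gives $E$ probability at least $\exp(-(\int_0^SI_P(u)+o(1))/\gamma_n)$. Now (F3) yields
$$\mathbb P(E\mid\mathcal F_n)\ge\exp\big(-(S\bar\ell_\alpha+C_\omega+o(1))/\gamma_n\big).$$
Taking $S>C_\omega/\eta$ completes the proof. ∎

**Lemma A.3.** *There are $\omega_0,C>0$ such that, for large $n$ and all histories,*
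$$\mathbb P(x_{n+\lfloor1/\gamma_n\rfloor}\ge\omega_0\mid\mathcal F_n)\ge\exp(-C\gamma_n^{-1}\log n).$$

*Proof.* Fix a closed walk of length $M$ through all nodes, and require the token to follow it repeatedly. Each allowed transition has probability at least $P_{\min}(\mu_{\min}\min_jx_j)^\alpha$.

On every path, $x_k\ge x_0\prod_{l=1}^k(1-\gamma_l)\ge ce^{-Ck^{1-a}}$. Since $1-a<a$, the first lap has probability at least $e^{-C/\gamma_n}$. After that lap, (F2) gives $x_k\ge\gamma_n/4$, so each step has probability at least $n^{-C}$. At the end, (F2) gives $x\ge1/(5M)$. ∎

### A.2 From Blocks to Paths

**Upper bound.** Let $p(\cdot)$ be a step function on $[0,T]$. Tile the steps belonging to each interval of constancy by blocks. This leaves $O(1/\gamma_n)=o(1/\beta_n)$ steps uncovered. Lemma A.1 and the tower property give
$$\limsup_n\beta_n\log\max\mathbb E\Big[\exp\Big(\beta_n^{-1}\int_0^Tp^T\nu_n\Big)\Big|\mathcal F_n\Big]\le\int_0^T\Lambda(p).$$

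Let $\nu^{(k)}$ be the average of $\nu$ on the $k$th dyadic partition. The supremum of $\int(p^T\nu-\Lambda(p))$ over step functions on that partition equals $J_T(\nu^{(k)})$. This is at most $J_T(\nu)$ by Jensen's inequality. It tends to $J_T(\nu)$ by Fatou's lemma, since $\nu^{(k)}\to\nu$ almost everywhere. In particular, $J_T$ is lower semicontinuous.

If $M<\inf_{\mathcal C}J_T$, finitely many open sets of the form $\{\nu:\int(p^T\nu-\Lambda(p))>M\}$ therefore cover the compact set $\mathcal C$. By Markov's inequality, each has conditional probability at most $e^{-(M-o(1))/\beta_n}$.

**Lower bound.** Take $\nu\in\mathcal G$ with $J_T(\nu)<\infty$, and let $\eta>0$. The epigraph of $L_\alpha$ is the closed convex hull of the sets $\{\bar\nu\}\times[\bar\ell_\alpha,\infty)$ over cycles. Each value $z$ of $\nu^{(k)}$ is thus within $\eta$ of a finite mixture of cycle means whose mixed cost is at most $L_\alpha(z)+\eta$.

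Split each dyadic interval in the proportions of its mixture. This gives a schedule of finitely many cycles with total cost at most $J_T(\nu)+\eta T$. Their means form a control within $O(\eta+2^{-k})$ of $\nu$.

Choose $\omega\le\omega_0$ suitable for all these cycles. Apply Lemma A.3 once, at logarithmic cost $o(1/\beta_n)$. Then apply Lemma A.2 to consecutive blocks, changing cycle at the first block end after each scheduled switch. For small $\eta$ and large $k$, the resulting event implies $\nu_n\in\mathcal G$. Its conditional probability is at least
$$\exp\big(-(J_T(\nu)+2\eta T+o(1))/\beta_n\big).$$
Letting $\eta\downarrow0$ proves the theorem. ∎

## Appendix B: Proof of Theorem 3.2

Part (c) follows from (6) and Definition 2.1. For the other parts, write $o_i(w)=\max_{\mathcal N(i)}w-\min_{\mathcal N(i)}w$.

### B.1 The Lower Bound in (b)

We prove that every cycle satisfies
$$\bar\ell_\alpha\ge c\;\overline{\psi(\alpha d(x))}\qquad\text{for all }\alpha>0, \tag{8}$$
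with $c$ depending only on $P$. The lower bound follows because $\psi(\alpha d(\cdot))$ is convex and continuous and $\bar x=\bar\nu$. For $\alpha=0$, the bound $I_P\ge c\,d^2$ follows directly from (4). Put $r=x/\mu$ and $w=r-\mathbf 1$.

**Step 1: The cost controls the imbalance that the token meets.** We use the Dirichlet form $\mathcal E(r)=\langle r,(I-P)r\rangle_\mu$. The same energy of local times appears in the invariant measure of Horváth et al. (2012).

Let $\alpha'=\alpha\mu_{\min}$. Both $s^{-\alpha}e^{\alpha's}$ and $e^{-\alpha's}$ are non-increasing on $(0,1/\mu_{\min}]$. Chebyshev's association inequality under $P_{i,\cdot}$ gives
$$\sum_jK_{ij}[x]e^{\alpha'r_j}\le\Big(\sum_jP_{ij}e^{-\alpha'r_j}\Big)^{-1}.$$
Taking $\phi=\alpha'r$ in (4), we obtain
$$\ell_\alpha(x,\nu)\ge\alpha'\nu^T(I-P)r+\sum_i\nu_iG_i,\qquad G_i=\log\sum_jP_{ij}e^{-\alpha'(r_j-(Pr)_i)}.$$

Since $\nu=x+\dot x$ and $P$ is reversible,
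$$\nu^T(I-P)r=\mathcal E(r)+\tfrac12\tfrac{d}{dt}\mathcal E(r).$$
This has a non-negative average over a period.

The exponents in $G_i$ have mean zero under $P_{i,\cdot}$, and their maximum $y$ is at least $\alpha'P_{\min}o_i(w)$. Hence
$$G_i\ge\log\big(1+P_{\min}(e^y-1-y)\big)\ge c\,\psi(y).$$
We conclude that
$$\bar\ell_\alpha\ge c\,\bar g,\qquad g(t)=\sum_i\nu_i(t)\,\psi\big(\alpha\,o_i(w(t))\big). \tag{9}$$

**Step 2: The token cannot avoid the imbalance.** Let $\Delta(t)=d(x(t))=\|w(t)\|_\mu$. We have $\dot w=\nu/\mu-\mathbf 1-w$, so $\|\dot w\|_\mu\le A:=2\mu_{\min}^{-1/2}$. Put $\tau=1/(2A)$. We claim that there is $c_0>0$, depending only on $P$, such that whenever $\Delta(t)>0$,
$$\frac1{\tau\Delta(t)}\int_t^{t+\tau\Delta(t)}\sum_i\nu_i\,o_i(w)\,ds\ge c_0\Delta(t). \tag{10}$$

Write $\Delta=\Delta(t)$, and rescale by setting $z(s)=w(t+\Delta s)/\Delta$ and $u(s)=\nu(t+\Delta s)$ on $[0,\tau]$. Then
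$$z'=u/\mu-\mathbf 1-\Delta z,\qquad\mu^Tz=0,\qquad\tfrac12\le\|z\|_\mu\le\tfrac32,\qquad\|z'\|_\mu\le A.$$
If the claim fails, compactness gives a limit $(\Delta,u,z)$ with $\Delta\ge0$ that satisfies these relations and $\sum_iu_io_i(z)=0$ almost everywhere. Also $u(s)\in\mathcal A$ almost everywhere, since $\mathcal A$ is closed and convex.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. For almost every $s$, therefore, $z_j(s)=z_k(s)$ implies $u_j(s)/\mu_j=u_k(s)/\mu_k$. Fix a time at which all these properties hold.

If $u_i>0$, then $z$ is constant on $\mathcal N(i)$, and hence so is $u/\mu$. Since $u$ has a flow, it is positive at some node of $\mathcal N(i)$. It is thus positive on all of $\mathcal N(i)$. By irreducibility $u>0$ everywhere, so $z$ is constant on every $\mathcal N(i)$.

The support of $P$ is symmetric, so $z$ agrees at the two ends of every two-step path. As $P^2$ is irreducible, $z$ is constant, and $\mu^Tz=0$ forces $z=0$. This contradiction proves (10).

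**Step 3: Averaging over windows.** By Jensen's inequality and (10),
$$\psi(c_0\alpha\Delta(t))\le\frac1{\tau\Delta(t)}\int_t^{t+\tau\Delta(t)}g(s)\,ds.$$
If $s$ lies in the window of $t$, then $\frac23\Delta(s)\le\Delta(t)\le2\Delta(s)$. For fixed $s$, the integral of $1/(\tau\Delta(t))$ over such $t$ is therefore at most 3. Fubini's theorem and periodicity give
$$\overline{\psi(c_0\alpha\Delta)}\le3\bar g.$$
Together with (9), this proves (8). ∎

### B.2 The Upper Bounds in (a) and (b)

We use the constant cycle $x=\nu$. Put
$$w=\nu/\mu-\mathbf 1,\qquad \chi=(I+P)^{-1}w,\qquad \phi=\chi+\alpha w,\qquad d=d(\nu).$$
Choose $\varepsilon_P\le\sqrt{\mu_{\min}}/2$ so small that $Q_{ij}=\mu_iP_{ij}(1+\chi_i+\chi_j)$ is at least $\mu_iP_{ij}/2$ when $d\le\varepsilon_P$. Then $Q$ is a flow for $\nu$.

For fixed $\alpha\ge0$,
$$\frac{Q_{ij}}{\nu_iK_{ij}[\nu]}=1+\phi_j-(P\phi)_i+O(d^2).$$
Expanding the relative entropy gives
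$$\ell_\alpha(\nu,\nu)\le\tfrac12\langle\phi,(I-P^2)\phi\rangle_\mu+O(d^3). \tag{11}$$
Since $w=\sum_{i<N}(v_i^T\nu)v_i$, the main term is the quadratic form in (a).

Taking $\alpha=0$ in (11) shows that $I_P(\nu)\le Cd^2$. For the uniform bound, put $q=\log(\nu/\mu)$, so that $\|q\|\le Cd$. Then
$$\nu^T\Psi(\nu)=\alpha(\nu-\mu)^T(I-P)q+\sum_i\nu_i\log\sum_jP_{ij}e^{-\alpha(q_j-(Pq)_i)}.$$
The first term is at most $C\alpha d^2$, which is at most $C\psi(\alpha d)$ for $\alpha\ge1$. By Hoeffding's lemma and the trivial bound, each logarithm is at most $\min\{y^2/8,y\}$, where $y=\alpha o_i(q)\le C\alpha d$. This proves the upper bound in (b). ∎

### B.3 The Lower Bound in (a)

Constants may now depend on $\alpha>0$. With $w=x/\mu-\mathbf 1$,
$$K_{ij}[x]=P_{ij}\big(1-\alpha(w_j-(Pw)_i)\big)+O(d(x)^2).$$
This holds on all of $\mathrm{Int}(\Sigma)$, by Taylor's theorem near $\mu$ and by boundedness elsewhere. The second inequality in (4) then gives $d(\nu)\le C(\sqrt{\ell_\alpha}+d(x))$. By (8), every cycle satisfies $\overline{e^2}\le C\bar\ell_\alpha$, where $e=d(x)+d(\nu)$.

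For $\|\phi\|\le1$, expanding the first inequality in (4) yields
$$\begin{aligned}\ell_\alpha\ge{}&(\nu-\mu)^T(I-P)\phi+\alpha(x-\mu)^T(I-P^2)\phi\\&-\tfrac12\langle\phi,(I-P^2)\phi\rangle_\mu-C\big(e^2\|\phi\|+\|\phi\|^3\big).\end{aligned}$$
Average over a period and use $\bar x=\bar\nu$:
$$(1+C\|\phi\|)\,\bar\ell_\alpha\ge(\bar\nu-\mu)^T\big[I-P+\alpha(I-P^2)\big]\phi-\tfrac12\langle\phi,(I-P^2)\phi\rangle_\mu-C\|\phi\|^3.$$
The right side is affine in $\bar\nu$, so the inequality also holds with $(\nu,L_\alpha(\nu))$ in place of $(\bar\nu,\bar\ell_\alpha)$. For the vector $\phi$ of Section B.2, its first term equals $\langle\phi,(I-P^2)\phi\rangle_\mu$. This matches (11) up to $O(d^3)$. ∎

## Appendix C: Proof of Theorem 3.3

Two facts follow from (A1) and (A2) alone.

- **(F4)** The solution of (7) depends continuously on $(\theta(0),\nu)\in\mathbb R^D\times\mathcal U_T$, in the supremum norm. Indeed, solutions along a convergent sequence are equicontinuous, and every limit solves the limiting equation, which has a unique solution.
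- **(F5)** For $n\le k\le n+T/\beta_n$, the iterate $\theta_k$ is within $o(1)$ of the solution with data $(\theta_n,\nu_n)$ at time $(k-n)\beta_n$. This is uniform over paths and over $\theta_n$ in bounded sets, by Grönwall's inequality and $\beta_k/\beta_n\to1$.

**The LDP.** Under (A3),
$$\|\theta_{n+1}\|^2\le(1-\kappa\beta_{n+1})\|\theta_n\|^2+C\beta_{n+1}$$
for large $n$, so the iterates obey a deterministic bound. Two solutions of (7) with the same control approach each other at rate $e^{-\kappa t}$. Thus $\Theta(\nu)$ is the uniform limit, as $T\to\infty$, of the value at time $0$ of the solution started from $\theta^*$ at time $-T$. By (F4), $\Theta$ is continuous in the projective limit topology.

Extend $\nu_n$ to $t\le0$, with $X_k=X_0$ for $k<0$. Its restriction to $[-T,0]$ is within $o(1)$ of a shift of $\nu_{n'}$, where $n'=n-\lceil T/\beta_n\rceil$ and $\beta_{n'}/\beta_n\to1$. Theorem 3.1 and the projective limit theorem give an LDP for $\nu_n$ on $(-\infty,0]$, with rate $\int_{-\infty}^0L_\alpha(\nu)$.

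By (F5) and the contraction of solutions, $\theta_n-\Theta(\nu_n)\to0$ uniformly over paths. The contraction principle now gives the LDP for $\theta_n$.

**Upper tail bound.** Along a trajectory, $\rho=\|\theta-\theta^*\|$ satisfies $\dot\rho\le-\kappa\rho+Cd(\nu)$. Hence
$$\rho(0)\le C\int_{-\infty}^0e^{\kappa t}d(\nu(t))\,dt.$$
Jensen's inequality for the density $\kappa e^{\kappa t}$ and Theorem 3.2(b) give $V_\alpha(\theta)\ge c\,\psi(\alpha\|\theta-\theta^*\|)$.

**Lower tail bound.** Let $L$ be the Lipschitz constant of $H$, put $\tau=1/(2L)$, and choose $i$ with $H(\theta^*,i)\ne0$. Use the control $\mu$ until time $-\tau$, and $(1-s)\mu+s\delta_i$ afterwards. Grönwall's inequality gives
$$\|\theta(0)-\theta^*\|\ge\tfrac12s\tau\|H(\theta^*,i)\|.$$
With $s$ a fixed multiple of $\varepsilon$, this exceeds $\varepsilon$. If $\varepsilon\le\varepsilon_0$ is small enough, Theorem 3.2(b) bounds the cost by $C\psi(\alpha\varepsilon)$. Both tail bounds now follow from the LDP, after adjusting the constants. ∎

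## Appendix D: Proofs of Theorem 3.4 and Corollary 3.5

### D.1 Bounds on the Barrier

For $\theta\in\bar O$ and a velocity $v$ with $\|v\|\le\varepsilon_P\sigma_-/2$, set
$$\nu_i=\mu_i\big[1+(H(\theta,i)-h(\theta))^T\Gamma(\theta)^{-1}(v-h(\theta))\big].$$
This control produces velocity $v$. It satisfies $d(\nu)\le\|v-h(\theta)\|/\sigma_-<\varepsilon_P$, and so lies in $\Sigma$. By continuity, the construction also works in a neighborhood of $\bar O$. Moving along a segment there costs at most $C_\alpha$ times its length.

For the upper bound, move to radius $\eta$ in this way, and then continue along a ray at speed $s_+(\rho)$. The control has $d(\nu)\le2s_+/\sigma_-$, so the cost is at most
$$C_\alpha\eta+C\int_\eta^R\frac{\psi(\alpha s_+(\rho)/\sigma_-)}{s_+(\rho)}\,d\rho\le C_\alpha\eta+C\,\Phi_\alpha(s_+,\sigma_-).$$
Now let $\eta\downarrow0$.

For the lower bound, the Cauchy–Schwarz inequality shows that every trajectory in $\bar O$ satisfies
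$$\dot\rho\le-s_-(\rho)+\sigma_+d(\nu). \tag{12}$$
Also, $\psi(u+v)\ge uv/(1+v)$ for $u,v\ge0$. Whenever $\dot\rho>0$, Theorem 3.2(b) therefore gives
$$L_\alpha(\nu)\ge c\,\dot\rho\;\frac{\alpha^2s_-(\rho)}{\sigma_+(\sigma_++\alpha s_-(\rho))}.$$
Integrating until the exit gives $B_\alpha\ge c\,\Phi_\alpha(s_-,\sigma_+)>0$. For the base chain, use the bounds for $\alpha=1$ throughout.

### D.2 The Escape Probability

**Lower bound.** Extend a nearly optimal trajectory slightly beyond $\bar O$, at arbitrarily small extra cost. By (F4), all nearby controls and initial points also lead out of $\bar O$, with a fixed margin. Fact (F5) and Theorem 3.1 give the lower bound.

**Upper bound.** Fix a small $\eta>0$. Let $\mathcal C\subset\mathcal U_T$ consist of the controls for which some solution of (7) does one of the following:

1. It starts within distance $\eta$ of $\theta^*$ and reaches $\partial O$ by time $T$.
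2. It stays in $\{\eta\le\rho\le R\}$ throughout $[0,T]$.

This set is closed by (F4). A control of the first kind costs at least $B_\alpha-C_\alpha\eta$, since we may prefix a segment from $\theta^*$. For a control of the second kind, (12) gives
$$\sigma_+\int_0^Td(\nu)\ge T\min_{[\eta,R]}s_--R.$$
By Jensen's inequality and Theorem 3.2(b), its cost exceeds $B_\alpha$ if $T$ is large. Fix such a $T$.

Let $E_m$ be the event that $\|\theta_m-\theta^*\|\le\eta$ and that, during the next $T/\beta_m$ steps, the iterate either leaves $O$ or stays in $\{\eta<\rho<R\}$. By (F4), (F5) and compactness, $E_m$ forces $\nu_m$ into any given closed neighborhood of $\mathcal C$ once $m$ is large. Theorem 3.1 and lower semicontinuity of $J_T$ then give
$$\mathbb P(E_m\mid\mathcal F_m)\le\exp\big(-(B_\alpha-2C_\alpha\eta)/\beta_m\big)$$
for large $m$ and all histories.

Suppose $\|\theta_n-\theta^*\|\le\eta$ and the iterate later leaves $O$. Then $E_m$ occurs at the last time $m\ge n$ before the exit at which $\|\theta_m-\theta^*\|\le\eta$. Finally, for $B>0$,
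$$\sum_{m\ge n}e^{-B/\beta_m}=e^{-(B+o(1))/\beta_n}.$$
A union bound followed by $\eta\downarrow0$ completes the proof. ∎

### D.3 Proof of Corollary 3.5

Assumption (A4) holds for small $\eta$. Write $\xi(\nu)=\sum_i\nu_i\xi_i$. By Theorem 3.2(b) and (c), $L_\infty\ge c\,d$ everywhere and $L_\infty\le C\,d$ near $\mu$. Hence $0<v_*<\infty$.

If $\dot\rho>0$, then $\|\xi(\nu)\|\ge\dot\rho+s_-(\rho)$. Theorem 3.2(c) gives
$$L_\alpha(\nu)\ge\frac{\alpha(\dot\rho+s_-(\rho))}{v_*}-\log\frac1{P_{\min}}.$$
This is at least $\alpha\dot\rho/v_*$ at every radius where $\alpha s_-(\rho)\ge v_*\log(1/P_{\min})$. These radii exhaust $(0,R]$ as $\alpha\to\infty$, so $\liminf_\alpha B_\alpha/\alpha\ge R/v_*$.

Conversely, take a constant control $\nu$ that nearly attains $v_*$. For small $\eta$ it reaches $\partial O$ by time $R/(\|\xi(\nu)\|-\eta\max_{\bar O}\|g\|)$. Therefore
$$\limsup_{\alpha\to\infty}\frac{B_\alpha}\alpha\le\frac{R\,L_\infty(\nu)}{\|\xi(\nu)\|-\eta\max_{\bar O}\|g\|}.$$
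Let $\eta\downarrow0$ and optimize over $\nu$.

If all entries of $P$ are positive, then $L_\infty$ is given by Proposition 4.1. Any $\nu\neq\mu$ can be written as $(1-t)\mu+t\nu'$, with $t=1-\min_j\nu_j/\mu_j$ and $\nu'\in\Sigma$. Then $L_\infty(\nu)\ge t$ and $\|\xi(\nu)\|\le t\max_i\|\xi_i\|$. Taking $\nu'=\delta_i$ and $t\downarrow0$ gives $L_\infty(\nu)=t+O(t^2)$. Hence $v_*=\max_i\|\xi_i\|$. ∎

## Appendix E: Proofs for Section 4

**Proof of Proposition 4.1.** Here $I_P(\nu)=\mathrm{KL}(\nu\|\mu)$ and $\Psi_i(x)=\alpha\log r_i+Z(x)$, where $Z(x)=\log\sum_j\mu_jr_j^{-\alpha}$. The function $Z$ is convex, being a log-sum-exp of convex functions. Along a cycle,
$$\nu^T\log r=\mathrm{KL}(x\|\mu)+\tfrac d{dt}\mathrm{KL}(x\|\mu).$$
Jensen's inequality gives
$$\bar\ell_\alpha=\overline{\mathrm{KL}(\nu\|\mu)}+\alpha\,\overline{\mathrm{KL}(x\|\mu)}+\overline{Z(x)}\ge(1+\alpha)\,\mathrm{KL}(\bar\nu\|\mu)+Z(\bar\nu),$$
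with equality for constant cycles. The right side is convex and lower semicontinuous, and infinite on the boundary of $\Sigma$. This proves the formula for $L_\alpha$. The formula for $L_\infty$ follows from Theorem 3.2(c). ∎

**Proof of Proposition 4.2.** Every node has a loop, so $\mathcal A=\Sigma$. Since $s\log(s/t)\ge s-t$,
$$\ell_\infty(\nu,\nu)\ge(\nu_2-\nu_1)+(\nu_3-\nu_2).$$
This bound is affine in $\nu$, so (6) gives
$$L^{\rm st}_\alpha(\nu)\ge\alpha(\nu_3-\nu_1)-\log3. \tag{13}$$

Let $u$ be the 6-periodic control in the table below, and put $y(t)=\int_0^t(u-\mu)$. Then $y$ is periodic and $y\ge-1$.

| Interval | $u$ | $\int\sum_iu_i(y_i-\min_{\mathcal N(i)}y)$ | $\int(y_3-y_1)$ |
|---|---|---|---|
| $[0,2)$ | $(0,\frac12,\frac12)$ | $1/2$ | $1$ |
| $[2,3)$ | $(0,0,1)$ | $1/2$ | $3/2$ |
| $[3,4)$ | $(1,0,0)$ | $0$ | $3/2$ |
| $[4,6)$ | $(\frac12,\frac12,0)$ | $0$ | $1$ |

For small $\tau>0$, set $x(t)=\mu+\tau y((1-3\tau)t/\tau)$. Then
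$$\nu=x+\dot x=(1-3\tau)u+\tau(\mathbf 1+y)$$
lies in $\Sigma$, with $u$ and $y$ evaluated at the rescaled time. Thus $\nu$ is a cycle.

Since $\log(x_i/x_j)=3\tau(y_i-y_j)+O(\tau^2)$, the table gives
$$\bar\ell_\infty=\frac\tau2+O(\tau^2),\qquad\bar\nu_3-\bar\nu_1=\frac{5\tau}6.$$
By (6) and (13),
$$\limsup_{\alpha\to\infty}\frac{L_\alpha(\bar\nu)}{L_\alpha^{\rm st}(\bar\nu)}\le\frac35+O(\tau),$$
which is less than $2/3$ for small $\tau$. Positivity of $L_\alpha(\bar\nu)$ follows from Theorem 3.2(b), and $L_\alpha^{\rm st}(\bar\nu)\le\ell_\alpha(\bar\nu,\bar\nu)<\infty$. ∎

## Appendix F: Background Theory

The following is the sample-path form of the Donsker–Varadhan theorem (Dembo and Zajic, 1995; Dembo and Zeitouni, 1998, Section 3.1), combined with Varadhan's lemma.

**Theorem F.1.** *Let $\{Y_k\}$ be a finite irreducible aperiodic Markov chain with kernel $P$ and any initial state, and let $\eta_n\downarrow0$. Then $u_n(t)=\delta_{Y_{\lceil t/\eta_n\rceil}}$ satisfies an LDP on $\mathcal U_S$ with speed $1/\eta_n$ and rate $\int_0^SI_P(u)\,dt$. For every continuous $G:\mathcal U_S\to\mathbb R$,*
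$$\eta_n\log\mathbb E\,e^{G(u_n)/\eta_n}\to\sup_u\Big[G(u)-\int_0^SI_P(u)\,dt\Big].$$

We also use three results of Dembo and Zeitouni (1998). They concern LDPs whose rate functions have compact level sets.

- **Contraction principle (Theorem 4.2.1).** The image under a continuous map satisfies an LDP. Its rate is the infimum of the original rate over preimages.
- **Exponential equivalence (Theorem 4.2.13).** In particular, a perturbation that tends to zero uniformly preserves the LDP.
- **Projective limits (Theorem 4.6.1).** LDPs for all projections imply an LDP on the projective limit. Its rate is the supremum of the projected rates.
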